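# Quadratic dependence on the capacity in extended formulations for the knapsack-constrained subtree packing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing a most profitable collection of disjoint subtrees, among $N$ given subtrees of a tree, under one knapsack constraint with capacity $b$. If every node lies in at most $L$ of the subtrees, dynamic programming gives linear extended formulations of sizes $2^{O(L)}Nb^2$ and $N^{O(L)}b$. We prove that the advantages of the two cannot be combined. For every $\varepsilon>0$ there is a constant $L$ for which some instances, with $b$ arbitrarily large and $N\le b^{\varepsilon}$, need $b^{2-\varepsilon}$ inequalities in every linear extended formulation. The same bound holds for the knapsack problem with a conflict graph whose treewidth is a constant depending on $\varepsilon$.

**Keywords:** *packing subtrees, knapsack constraint, extended formulations, bounded treewidth, dynamic programming, lower bounds*

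## 1 Introduction

Let $T_1,\dots,T_N$ be subtrees of a tree $T$, with profits $c_j$ and weights $w_j\in\mathbb Z_+$, and let $b$ be a positive integer. The Knapsack-constrained Subtree Packing Problem (KSPP) asks for pairwise node-disjoint subtrees of total weight at most $b$ and maximum total profit. With a binary variable for each subtree, it reads

$$
\begin{aligned}
\text{(KSP)}\qquad \max\ & \sum_{j=1}^N c_jx_j\\
\text{s.t. } & \sum_{j:\,v\in T_j}x_j\le 1,\quad v\in T &&(1)\\
& \sum_{j=1}^N w_jx_j\le b &&(2)\\
& x_j\in\{0,1\},\quad j=1,\dots,N. &&(3)
\end{aligned}
$$

Constraints (1) make the subtrees disjoint and (2) is the budget. Without (2), the linear relaxation is integral [5]. The *load* $L$ is the largest number of subtrees through one node. The intersection graph of the subtrees is chordal and has treewidth $L-1$, so the KSPP is a knapsack problem with a conflict graph [20].

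Constrained subtrees and their packings were studied by Aghezzaf, Magnanti and Wolsey [1]. For a single rooted subtree, a depth-first ordering turns the problem into a path problem, and the capacity enters the running time only linearly [7, 14]. Agra, Gouveia and Requejo [2] used this ordering to obtain an exact formulation of size $O(nK)$ for subtrees with at most $K$ of the $n$ nodes. General dynamic programs on trees instead enumerate pairs of weights where two branches meet, and they pay $b^2$. Kumabe, Maehara and Sin'ya [17] asked which other constraints allow linear dependence on $b$. They achieved it for tree automata, at the price of an exponent of $N$ that grows with the automaton.

We show that for linear formulations a growing exponent is unavoidable, even if one only wants to replace $b^2$ by $b^{2-\varepsilon}$. There is no function $F$ and there are no constants $C$ and $\varepsilon>0$ such that every instance has an extended formulation of size $F(L)N^Cb^{2-\varepsilon}$. The precise result is Theorem 6.1. It is unconditional and allows arbitrary additional variables and real coefficients.

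Earlier lower bounds address different questions. Those for knapsack polytopes [10, 19, 21] concern polytopes that always have formulations of size $O(Nb)$. Those in terms of treewidth [9] concern the dependence on the width, which the formulations of [16] separate from $N$ when there is no budget. We know of no earlier bound showing that adding one budget to a problem of bounded treewidth forces superlinear dependence on $b$. Conditional arguments from $(\min,+)$-convolution would not give the exponent 2, since that problem now has truly subquadratic algorithms [3].

The proof rests on two observations about a family of objectives that hide a linear function of the partial weights. (i) A formulation much smaller than $b^2$ can use either one partial weight or a few coordinates of the hidden function, but not both. (ii) On a ternary tree, neither kind of information suffices to certify the optimum.

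We follow the general plan of [6, 11]: approximate rectangles by nonnegative combinations of simple functions, and then separate with a signed measure. The greedy partitions are modelled on [12] and the truncated density on [4]. Lemma 5.1 is in the spirit of the inequalities for global functions in [8, 15], and its Cauchy–Schwarz step is the one used for linear systems of complexity one in [13]. We prove these ingredients in the forms needed here.

Section 2 recalls the upper bounds and Section 3 builds the instances. Sections 4 and 5 prove (ii) and (i), respectively, and Section 6 gives the main result. We write co(KSP) for the convex hull of the feasible solutions. The least number of inequalities in a linear extended formulation of a polytope $P$ is denoted by $\operatorname{xc}(P)$.

## 2 The KSPP and dynamic programming

The following bounds are standard consequences of [17, 18, 20].

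**Proposition 2.1** *For $N\ge2$, $\operatorname{xc}(\mathrm{co(KSP)})$ is at most $2^{O(L)}Nb^2$ and at most $N^{O(L)}b$.*

*Proof.* Take a nice tree decomposition of the intersection graph with bags of size at most $L$. A state consists of a stable subset of a bag and the weight chosen below that bag. There are $2^{O(L)}Nb^2$ transitions, and the associated hypergraph flow formulation is exact [18]. Recursively removing a centroid bag gives a path decomposition of width $O(L\log N)$. On it the dynamic program is a path problem in an acyclic digraph with $N^{O(L)}b$ arcs, whose flow formulation is exact. ∎

## 3 Instances built on a ternary tree

Fix an integer $D\ge3$ and put
$$\Delta=2^{D+1},\qquad \kappa=\frac1{32D},\qquad \delta=\frac{\kappa}{1600D},\qquad h_0=\frac{2D}{\delta},\qquad s=400D^2\Delta .$$
An integer $r>2s+2$, depending only on $D$, is chosen in Section 4. Put $h=2r(2h_0+24r+2)$. A constant $d\ge2hD^2$ is chosen in Section 6.

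The growing parameter is $p$, and all statements assume that $p$ is sufficiently large. Let $I=\{1,\dots,n\}$ be the node set of the complete ternary tree of height $2p$, and let $k=\lfloor p/2\rfloor$. For a function $a$ on $I$, let $\partial a$ be the set of edges whose ends have different values. Choose a prime $\ell$ with $(2n)^D\le\ell\le2(2n)^D$, and put
$$\mathbb F=\mathbb F_\ell,\qquad H=\mathbb F^h,\qquad m=\ell^d .$$
Since $\log m=O(k)$, there is an integer $q$, independent of $p$, with $q^k\ge m^{6D}$.

We write $A\lesssim B$ if $A\le\ell^CB$ with $C$ depending only on $D$. **The exponent $C$ never depends on $d$ or $q$.** Densities are taken with respect to uniform distributions.

**Lemma 3.1** *There are a probability density $g$ on $H$, with support $S$, and a vector $f\in H$ such that:*

*(a) the average of $g$ on every affine subspace of codimension at most $h_0$ is within $\gamma=n^{-12r}$ of 1;*

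*(b) $f$ is not a sum of fewer than $2r$ elements of $S$.*

*Proof.* Let $g$ be the empirical density of $\ell^{2h_0+24r+1}$ independent uniform points. By Hoeffding's inequality, (a) fails for a given subspace with probability at most $2\exp(-2\ell)$. There are only $\lesssim1$ subspaces, so (a) holds for some choice. The number of sums in (b) is at most $(|S|+1)^{2r}<\ell^h$. ∎

Let $\Omega=\{e\in H^I:\sum_ie_i=f\}$. Define $\pi(0)=0$, $\pi=1$ on $S\setminus\{0\}$, and $\pi=2r$ elsewhere. By (b), the function
$$\operatorname{sl}(e)=\sum_{i\in I}\pi(e_i)-2r$$
takes values in $[0,2rn]$ on $\Omega$.

Put $v_i=(i^2,i^4,\dots,i^{2^D})\in\mathbb F^D$. Distinct quadratic monomials give distinct powers of $i$. Hence
$$\text{a nonzero linear or quadratic form vanishes at no more than $\Delta$ of the }v_i. \tag{4}$$
Let $\mathcal C=\{\eta\in\mathbb F^I:\sum_i\eta_iv_i=0\}$.

A *solution* $x=(\sigma,y)$ consists of a state $\sigma_{ij}\in\{1,\dots,q\}$ for each edge and labels $y_i\in\mathbb F^d$ with $\sum_iv_i\otimes y_i=0$. We also regard $y$ as the linear map $\mathbb F^d\to\mathcal C$ given by $\lambda\mapsto(y_i\cdot\lambda)_i$.

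An *objective* $o=(z,\tau,e^0)$ consists of an injective linear map $z:H\otimes\mathbb F^D\to\mathbb F^d$, a function $\tau_{ij}:\{1,\dots,q\}\to H$ for each edge, and a vector $e^0\in\Omega$. We use the conventions $\sigma_{ji}=\sigma_{ij}$ and $\tau_{ji}=-\tau_{ij}$. Define $e(x,o)\in H^I$ by
$$\theta\cdot e_i(x,o)=\theta\cdot e^0_i+\sum_{j\sim i}\theta\cdot\tau_{ij}(\sigma_{ij})+y_i\cdot z(\theta\otimes v_i),\qquad\theta\in H. \tag{5}$$
The last two terms sum to zero over $i$, so $e(x,o)\in\Omega$.

**Lemma 3.2** *There is a KSPP instance with $N\le m^2$ and $m^D\le b\le m^{D+1}$, whose load and subtree sizes are bounded independently of $p$, with the following property. The vertices of a face of* co(KSP) *correspond to the solutions $x$, and for each $o$ the function $\operatorname{sl}(e(x,o))$ is affine on that face.*

*Proof.* We first describe a tree with boundedly many states on each edge and a list of allowed tuples of incident states at each node.

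Attach to each $i\in I$ a path whose nodes are indexed by $\mathbb F^d$. Its edges carry a copy of the states $(\sigma_{ij})_{j\sim i}$ and a binary flag. The flag starts at 0, never decreases, and is regarded as 1 beyond the last node. It therefore switches at exactly one node, which specifies $y_i$. Attach to the root $Dd$ further flagged paths, indexed by $t=0,\dots,Dd-1$, each with nodes $0,\dots,n$.

Put $B=2n\ell$. A switch at $y_i$ has weight $\sum_tB^t[v_i\otimes y_i]_t$, where the coordinates are represented in $\{0,\dots,\ell-1\}$. A switch at node $j$ of the $t$-th further path has weight $j\ell B^t$. All other tuples have weight zero. Let $b=n\ell\sum_tB^t$. No carries occur in base $B$. Thus the total weight is $b$ exactly when $\sum_iv_i\otimes y_i=0$ and the further switches take their uniquely determined positions.

Now number the states of an edge $0,\dots,t$ and subdivide the edge by $t$ nodes. Represent an allowed tuple by a subtree containing its node. On an incident edge in state $j$, this subtree contains the nearest $j$ subdividing nodes if its node is the parent, and the nearest $t-j$ otherwise. Packings that cover all nodes correspond exactly to consistent choices of tuples.

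Take the face on which (1) and (2) are tight. By (5), $e_i(x,o)$ is determined by $o$ and the switching tuple on the path at $i$. Hence $\operatorname{sl}(e(x,o))$ is affine. Finally $N=O(nm)$ and $B^{Dd}/2\le b<B^{Dd}$, which gives the stated bounds. ∎

For a subspace $\Theta\subseteq H$, write $\Theta e$ for the collection of values $\theta\cdot e_i$ with $\theta\in\Theta$ and $i\in I$. We consider functions on $\Omega$ of two types. In both, $J\subseteq I$ and $|J|\le s$.

* **Type I:** functions of $e_J$ and $\Theta e$, where $\dim\Theta\le h_0$.
* **Type II:** functions of $e_J$ and $\sum_ia_ie_i$, where $a\in\mathbb F^I$ and $|\partial a|\le k$.

Let $\mathcal K$ be the convex cone generated by the nonnegative functions of these types.

## 4 A separating signed measure

In this section we show that $\operatorname{sl}$ is far from $\mathcal K$. Let $\omega$ be a primitive $\ell$-th complex root of unity. For a signed measure $\nu$ on $H^I$, put $\hat\nu(\chi)=\sum_e\nu(e)\omega^{\chi\cdot e}$ for $\chi\in H^I$. Its total variation is $\|\nu\|$.

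For a vector $\chi$ indexed by $I$, define $\operatorname{maj}_u(\chi)$ recursively. At a leaf $u$ it is 1 if $\chi_u=0$ and 0 otherwise. At an inner node it is the majority of the values of the three children.

**Lemma 4.1** *If $|\partial\chi|\le k$ and the zero sets of $\chi$ and $\chi'$ differ in at most $s$ nodes, then $\operatorname{maj}_u(\chi)=\operatorname{maj}_u(\chi')$ for every node $u$ of depth $p$.*

*Proof.* Otherwise there is a path from $u$ to a leaf along which the two values differ. At all but $s$ of its $p$ inner nodes, the zero sets agree on the two subtrees off the path. These two subtrees must have different majority values, so the path joining some two of their leaves contains an edge of $\partial\chi$. The edges obtained in this way are distinct. Thus $|\partial\chi|\ge p-s>k$, a contradiction. ∎

We evaluate $\operatorname{maj}_u(\chi)$ using the queries "is $\chi$ constant on this subtree?" and "is $\chi$ zero at this node?". Both ask about membership in a subspace. If the subtree of $u$ is not constant, we *expand* $u$ by putting both queries to each child. If two children have constant subtrees with the same majority value, we return that value. Otherwise we expand the children with nonconstant subtrees.

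At most $|\partial\chi|$ expanded nodes have no expanded child, since their subtrees are disjoint and nonconstant. Consequently at most $|\partial\chi|$ have two or more. A node with exactly one expanded child has an edge of $\partial\chi$ to a child. So there are at most $3|\partial\chi|$ expansions.

Stop after $20p$ queries, returning 0 if the evaluation is unfinished. The resulting function is at most $\operatorname{maj}_u$ and equals it when $|\partial\chi|\le p$. It is a combination of indicators of subspaces whose coefficients have absolute sum at most $3^{20p}\le n^{10}$.

Let $\Lambda(\chi)$ be the probability that this procedure returns 1 at more than half of $r$ independent uniform nodes of depth $p$. The indicator of a subspace is the transform of a probability measure. Therefore $\Lambda=\hat\lambda$ for a signed measure $\lambda$ with
$$\|\lambda\|\le(1+2n^{10})^r\le n^{11r}.$$

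Choose distinct positions $i_1,\dots,i_r\in I$ uniformly. Each tuple has probability at most $2n^{-r}$. For $Z\subseteq\{1,\dots,r\}$, put at position $i_j$ an independent element of $H$ with signed density $g-1$ if $j\in Z$, and with density 1 otherwise. Put zero at all other nodes. Let $\nu_Z$ be the resulting signed measure, averaged over the positions. Then $\nu=\sum_Z\nu_Z$ is the probability measure that uses $g$ at every position. Define
$$\Psi=\sum_{|Z|\le s}\nu_Z+\lambda*\sum_{|Z|>s}\nu_Z .$$

**Proposition 4.2** *For a suitable $r=r(D)$ there is a signed measure $\Phi$ on $\Omega$ such that $\|\Phi\|\lesssim1$, $\int F\,d\Phi\ge0$ for all $F\in\mathcal K$, and $\int\operatorname{sl}\,d\Phi\le-1$.*

*Proof.* Let $U$ and $G$ be the measures that put an element with density 1 and $g+1$, respectively, at one uniform node. Put
$$\Gamma_1=\gamma r2^{r+1}(\delta_0+|\lambda|)*U*G^{*(r-1)},\qquad \Gamma_2=\iota\sum_{t=1}^{2s+2}G^{*t},$$
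where $\delta_0$ is the unit mass at zero and
$$\iota=2\cdot24^3(r+1)^{2s}(1-24^{-3})^{r-2s-2}.$$
Choose $r$ so large that $\iota\sum_{t\le2s+2}2rt2^t\le1$. Let $\Phi$ be the restriction of $|H|(\Psi+\Gamma_1+\Gamma_2)$ to $\Omega$. Clearly $\|\Phi\|\lesssim1$.

Write $H^J$ for the vectors supported on $J$. A function of type I or II, extended by zero outside $\Omega$, is a combination of the characters in
$$W=H\otimes\mathbf1+H^J+\Theta^I\qquad\text{or}\qquad W=H\otimes\operatorname{span}(\mathbf1,a)+H^J,$$
respectively. For nonnegativity on $\mathcal K$, it suffices to find for each $W$ a measure that is at least $-\Gamma_1-\Gamma_2$ and has the same transform as $\Psi$ on $W$.

*Type I.* Fix the positions. The terms in which all positions indexed by $Z$ lie in $J$ have $|Z|\le s$. They sum to a probability measure, with $g$ at the positions in $J$ and 1 at the others.

In each remaining term, choose $j\in Z$ with $i_j\notin J$. Replace its density $g-1$ by the average of $g-1$ over cosets of $\Theta^\perp$. This preserves the transform on $H^J+\Theta^I$.

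Any other $\chi\in W$ takes values outside $\Theta$ at every node outside $J$, so the new transform vanishes at $\chi$. The old one vanishes too. If $|Z|>s$, this is because $\Lambda(\chi)=0$ by Lemma 4.1. If $|Z|\le s$, it is because some position with density 1 lies outside $J$.

The replaced density has absolute value at most $\gamma$. Summing over $Z$, $j$ and the positions bounds the variation of these terms by $\Gamma_1$.

*Type II.* Let $I_c=\{i\notin J:a_i=c\}$, considering only nonempty classes, and let $W_c=\{\chi\in W:\chi=0\text{ on }I_c\}$. Every $\chi\in W$ has $|\partial\chi|\le k+4s\le p$. By Lemma 4.1, $\Lambda$ equals 1 on $H^J$, equals a constant $\Lambda_c$ on $W_c\setminus H^J$, and vanishes on the rest of $W$. Here $\Lambda_c$ is the probability that more than half of the sampled nodes have $\operatorname{maj}_u(a-c)=1$.

Disjoint zero sets cannot both win at a node, so $\sum_c\Lambda_c\le1$. Thus $\Lambda$ is a convex combination of subspace indicators on $W$, and $\Lambda\hat\nu$ agrees on $W$ with the transform of a probability measure. For $|Z|\le s$, the transform $\hat\nu_Z$ vanishes on $W\setminus\bigcup_cW_c$. Consequently, on $W$,
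$$\hat\Psi=\Lambda\hat\nu+\sum_{|Z|\le s}\sum_c(1-\Lambda_c)(1_{W_c}-1_{H^J})\hat\nu_Z. \tag{6}$$
If there is only one class, the double sum is zero.

Otherwise fix $c$, and put $\beta=|I_c|/n$ and $\alpha=|I\setminus(I_c\cup J)|/n\ge1/n$. On $W$, the function $1_{W_c}$ is the transform of a uniform element placed at a random node of $I_c$. Adding a second uniform element at a random node outside $I_c\cup J$ gives $1_{H^J}$. These two single-element measures are at most $G/\beta$ and $G/\alpha$.

A tuple of positions contributes to the term $(Z,c)$ of (6) only if all positions not indexed by $Z$ lie in $I_c\cup J$. Those among them that lie in $I_c$ contribute a factor 1 and can be deleted. This leaves an index set $Z'\supseteq Z$ of size $t\le2s$. There are at most $(r+1)^{2s}$ pairs $(Z,Z')$. Each pair contributes the transform of a measure whose variation is at most
$$2(1-\Lambda_c)\beta^{r-2s-1}\alpha^{-1}\big(G^{*(t+1)}+G^{*(t+2)}\big).$$
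Since the values $\beta$ sum to at most 1, the total is bounded by $\Gamma_2$ once we show
$$(1-\Lambda_c)\beta^{r-2s-2}\alpha^{-1}\le24^3(1-24^{-3})^{r-2s-2}. \tag{7}$$

If $\alpha>24^{-3}$, this follows from $\beta\le1-\alpha$. Otherwise, note that $a$ is nonconstant on at most $k$ of the subtrees rooted at depth $p$. It is a constant other than $c$ on at most a fraction $2\alpha$ of them. A sampled node therefore fails with probability at most $2\alpha+k3^{-p}\le3\alpha^{1/3}$. Hence
$$1-\Lambda_c\le(12\alpha^{1/3})^{r/2}\le24^3\alpha\,2^{-r/2},$$
which proves (7).

*The integral of* $\operatorname{sl}$. Apply (6) with $a=0$ and $J=\{i\}$. Under $\Psi$, the total $\sum_je_j$ is uniform and independent of $e_i$, and $e_i$ has the same law as under $\nu$. So $\Psi$ contributes at most $r-2r=-r$.

Under $\Gamma_1$ the total is also uniform, so $\Gamma_1$ contributes at most $2rn\|\Gamma_1\|\le1$.

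Finally, $G^{*t}$ is a sum of $2^t$ probability measures. The one using only $g$ misses $\Omega$, by Lemma 3.1(b). Under the others the total is uniform and $\operatorname{sl}\le2rt$. Thus $\Gamma_2$ contributes at most 1, and the integral is at most $2-r\le-1$. ∎

## 5 Rectangles of solutions and objectives

We now show that the probability of a rectangle, conditioned on $e(x,o)$, is close to a member of $\mathcal K$. We begin with a lemma on random projections. Its bound is independent of $\dim C_0$, which will be close to $n$.

**Lemma 5.1** *Let $E$ and $C_0$ be finite-dimensional spaces over $\mathbb F$, let $M=|E|$, and let $\rho\le16D^2$. Let $y\in\operatorname{Hom}(E,C_0)$ be random with density at most $M^{8D}$. Suppose that, for each nonzero linear form $\alpha$ on $C_0$, no value of $\alpha\circ y$ has probability above $M^{-\kappa}$. For uniform $\lambda\in E^\rho$, the expected $L^1$ distance between the law of $y\lambda=(y\lambda_1,\dots,y\lambda_\rho)$ and the uniform law on $C_0^\rho$ is $\lesssim M^{-\kappa/50}$.*

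*Proof.* Choose functions $F_\lambda:C_0^\rho\to\{-1,1\}$ attaining the distances. Their Fourier coefficients are indexed by $\rho$-tuples $\mathbf a$ of linear forms. The numbers $V(\mathbf a)=\mathbb E_\lambda|\hat F_\lambda(\mathbf a)|^2$ sum to 1. Put $\beta=M^{-\kappa/10}$, and call $\mathbf a$ *popular* if $\mathbf a=0$ or $V(\mathbf a)\ge\beta$.

For $\mathbf a\ne0$, the quantity $\mathbb E_\lambda|\mathbb E_y\omega^{\mathbf a(y\lambda)}|^2$ is a collision probability, and it is at most $M^{-\kappa}$. The nonzero popular tuples therefore contribute at most $\beta^{-1}M^{-\kappa/2}$ to the expected distance.

Let $G_\lambda$ be the sum of the unpopular Fourier terms of $F_\lambda$. It is real, and $|G_\lambda|\le3\beta^{-1/2}$. Put $G(y)=\mathbb E_\lambda G_\lambda(y\lambda)$. Fix an integer $K$ with $8D/(10K)\le\kappa/200$. By Hölder's inequality and the density bound, it suffices to prove, for *uniform* $y$, that
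$$\mathbb E_yG(y)^{10K}=\mathbb E_{\lambda^1,\dots,\lambda^{10K}}\,\mathbb E_y\prod_iG_{\lambda^i}(y\lambda^i)\lesssim M^{-\kappa K/4}. \tag{8}$$
The $10K\rho$ vectors have more than $K$ independent linear relations with probability $\lesssim M^{-K}$. This event contributes $\lesssim\beta^{-5K}M^{-K}\le M^{-K/2}$.

Otherwise we partition the indices $i$ into sets $P_1,P_2,P_3$, starting with all of them in $P_3$. If a relation among the vectors indexed by $P_1\cup P_3$ involves an index of $P_3$, move that index to $P_2$. Do the same with $P_1$ and $P_2$ exchanged. Each move reduces the nullity of one of these two families and preserves that of the other. There are thus at most $2K$ moves.

Let $Y_j$ be the span of the vectors indexed by $P_j$. At the end, the vectors indexed by $P_3$ are independent, and
$$Y_3\cap Y_1=Y_3\cap Y_2=0,\qquad \dim\big(Y_3\cap(Y_1+Y_2)\big)\le K.$$

Expand the factors indexed by $P_3$ in Fourier series. Only frequencies $\xi\in C_0^*\otimes(Y_3\cap(Y_1+Y_2))$ contribute, so the forms occurring in their tuples $\mathbf a^i$ span a space of dimension at most $K$. Condition on the restriction of $y$ to $Y_1\cap Y_2$. The components of $\xi$ in $Y_1$ and $Y_2$, modulo this intersection, each determine $\xi$. Cauchy–Schwarz and Parseval, applied to the products over $P_1$ and $P_2$, now give
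$$\Big|\mathbb E_y\prod_iG_{\lambda^i}(y\lambda^i)\Big|\le(3\beta^{-1/2})^{2K}\max\prod_{i\in P_3}|\hat F_{\lambda^i}(\mathbf a^i)|.$$
The maximum is over families of unpopular tuples whose forms span dimension at most $K$.

Bound this maximum by the square root of the sum of squares, and sum over all possible sets $P_3$. For a fixed $P_3$, the expected sum of squares is $\sum\prod_{i\in P_3}V(\mathbf a^i)$. In each family, at most $K$ indices enlarge the span of the preceding forms, and summing over each of these costs at most 1. Every other index has at most $\ell^{K\rho}$ choices, each of weight below $\beta$. As $|P_3|\ge8K$, the sum is $\lesssim\beta^{7K}$. The resulting contribution is $\lesssim\beta^{-K+7K/2}=M^{-\kappa K/4}$. This proves (8). ∎

For $\chi\in H^I$, define $A_\chi:\mathcal C\to H\otimes\mathbb F^D$ by $A_\chi\eta=\sum_i\eta_i\chi_i\otimes v_i$. The part of $\chi\cdot e(x,o)$ involving $y$ is $\operatorname{tr}(zA_\chi y)$. The *rows* of $\chi$ are the vectors $(\theta\cdot\chi_i)_i$ with $\theta\in H$.

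Call $a\in\mathbb F^I$ *broad* if $|\partial a|\le k$ and every level set of $a$ misses more than $3\Delta$ nodes. Put $C_a=\{\eta\in\mathcal C:\sum_ia_i\eta_iv_i=0\}$. Given a broad $a$, call $\chi$ *near* if it agrees with a member of $H\otimes\operatorname{span}(\mathbf1,a)$ outside at most $2\Delta$ nodes, and *far* otherwise. The number of near vectors is $\lesssim1$.

**Lemma 5.2** *If $A_\chi=0$, then $\chi$ is constant. If $a$ is broad, then $C_a$ has codimension $D$ in $\mathcal C$, and $A_\chi$ has rank at least $D-1$ on $C_a$ for every far $\chi$.*

*Proof.* Write $\bar u=(u\cdot v_i)_i$ for $u\in\mathbb F^D$, and multiply vectors coordinatewise. A broad $a$ has a level set of size at least $n/(k+1)>3\Delta$. Subtracting a constant, assume that $a=0$ there. We have $C_a^\perp=\{\bar u+a\bar u'\}$. Applying (4) first to the zero set of $a$ and then to its support shows that this space has dimension $2D$.

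Suppose that $A_\chi$ has rank at most $D-2$ on $C_a$. For each row $a'$ of $\chi$ there are independent $u_1,u_2$ with $a'\bar u_j=\bar u'_j+a\bar u''_j$ for $j=1,2$. Eliminating $a'$ gives
$$(\bar u'_1\bar u_2-\bar u'_2\bar u_1)+a(\bar u''_1\bar u_2-\bar u''_2\bar u_1)=0.$$
By (4), again on the zero set and then on the support, both quadratic forms vanish identically. Thus $u'_1$ and $u''_1$ are multiples of $u_1$. So $a'$ agrees with a member of $\operatorname{span}(\mathbf1,a)$ outside the at most $\Delta$ zeros of $\bar u_1$.

Nonzero members of that span have more than $3\Delta$ nonzero entries. Hence the sparse remainders depend linearly on the row. Their average support size is $1-1/\ell$ times the size of their joint support, so the joint support has at most $2\Delta$ nodes. Thus $\chi$ is near.

For the first assertion, use the same elimination with $a=0$ and with $u_1$ the first unit vector, for which $\bar u_1$ has no zeros. ∎

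Let $\mu$ denote the uniform measure on solutions, on objectives, or on pairs. Let $\mu_e$ and $\mu_e^\Theta$ be the measure on pairs conditioned on $e(x,o)=e$ and on $\Theta e(x,o)=\Theta e$, respectively. The vector $e(x,o)$ is uniform on $\Omega$ when only $e^0$ varies. By Lemma 5.2, it is also uniform when only $y$ varies. Thus, under either conditioning, $x$ and $o$ are each uniform, and $x$ is independent of $z$.

Put $K_\chi=\omega^{\chi\cdot(e(x,o)-e)}$. All sums over $\chi$ below are restricted to vectors that vanish at the root. For fixed $x$, the $K_\chi$ are then orthogonal as functions of $e^0$. Suppose that $H=\Theta\oplus H'$ and that $\Theta e(x,o)$ is constant on a set $R$ of pairs. Fourier inversion gives
$$\mu_e(R)=\mu_e^\Theta(R)\sum_{\chi\in(H')^I}\mathbb E_RK_\chi. \tag{9}$$
This applies to every $R$ when $\Theta=0$, in which case $\mu_e^\Theta=\mu$. The sum of $\mathbb E_RK_\chi$ over any subspace of characters is nonnegative.

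For subspaces $Y\subseteq\mathbb F^d$ and $C_0\subseteq\mathcal C$, a *$(Y,C_0)$-flat* is a set of solutions with $\sigma$ fixed and $y$ ranging over a coset of $\operatorname{Hom}(\mathbb F^d/Y,C_0)$. On such a flat, $K_\chi$ has frequency $zA_\chi:C_0\to\mathbb F^d/Y$. We always have $\dim Y\le hD$, so $M=m/|Y|$ satisfies $m\lesssim M$ and $M^D\ge m^{D-1/2}$.

For a fixed subspace $Y'$ of dimension at most $2hD$, a union bound over subspaces of the domain of $z$ gives
$$\Pr_z\big[\dim(\operatorname{im}z\cap Y')\ge j\big]\lesssim m^{-j}. \tag{10}$$
The same holds for uniform injections into $\mathbb F^d/Y$.

**Proposition 5.3** *For every set $X$ of solutions and every set $O$ of objectives, there is $F\in\mathcal K$ such that, for all $e\in\Omega$,*
$$|\mu_e(X\times O)-F(e)|\lesssim m^{-\delta}\sum_{\Theta\subseteq H}\mu_e^\Theta(X\times O)+m^{3-2D},$$
*where the sum runs over all subspaces of $H$.*

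*Proof.* If $\mu(X)\le m^{-2D}$, take $F=0$. Otherwise, repeatedly remove from $X$ its remaining intersection with a $(Y,C_a)$-flat, with $a$ broad, whenever that intersection has density at least $\mu(X)m^{D-1}$ in the flat. Let $X_0$ be what is left. Step 1 treats the removed pieces and Steps 2–4 treat $X_0$. None of the partitions depends on $e$.

**Step 1: the removed pieces.** If there is a removed piece, then $\mu(X)\le m^{1-D}$. Fix such a piece $P$, with flat $Q$ and density $\varrho=\mu(P)/\mu(Q)$. Discard the objectives with $\dim(\operatorname{im}z\cap Y)\ge D-1$. By (10), the total loss over all pieces is $\lesssim m^{2-2D}$.

Partition $P$ greedily until at most a fraction $m^{-2D}$ remains. At each stage take the largest integer $t$ for which some set $J_1$, with $|J_1|\le2\Delta t$, has a value of $y_{J_1}$ of probability at least $m^{\kappa t}M^{-|J_1|}$ in the remaining set. Remove the solutions with this value.

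The remaining set has density at least $m^{-4D}$ in $Q$, and $\dim C_a^\perp=2D$. Hence $\kappa t\le6D$. By maximality, in the new part any $2\Delta$ or fewer labels outside $J_1$ have joint density at most $m^\kappa$ on the product of their cosets of $Y^\perp$. The final remainders cost at most $m^{-2D}$ in total.

Partition the retained objectives greedily until measure at most $m^{1-D}$ remains. At each stage take a subspace $E\subseteq H\otimes\mathbb F^D$ of largest dimension such that some value of $z|_E$ has probability at least $m^{-2\kappa\dim E}$ in the remaining set. Remove the objectives with this value.

A value has uniform measure at most $2m^{-\dim E}$, so $\dim E<D$. Let $J_2$ consist of the nodes $i$ with $\theta\otimes v_i\in E$ for some $\theta\ne0$. These $v_i$ cannot span $\mathbb F^D$, so $|J_2|\le\Delta$ by (4). For $i\notin J_2$ and $\theta\ne0$, no value of $z(\theta\otimes v_i)$ has probability above $m^{-2\kappa}$ in the new part.

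Consider a product of two parts, and put $J=J_1\cup J_2$, so that $|J|\le s$. Apply (9) with $\Theta=0$. The terms with $\chi\in H\otimes\operatorname{span}(\mathbf1,a)+H^J$ form a nonnegative function of type II.

For any other near $\chi$, the part in $H\otimes\operatorname{span}(\mathbf1,a)$ does not depend on $x\in Q$. The sparse part $\chi^\circ$ is nonzero at some $i\notin J$. Cauchy–Schwarz over the labels in its support outside $J_1$ bounds $|\mathbb EK_\chi|^2$ by $m^\kappa$ times the collision probability of $z(\chi_i^\circ\otimes v_i)$ modulo $Y$. This is $\lesssim m^{-\kappa}$. Such terms therefore cost $\lesssim m^{-\kappa/2}\mu(X\times O)$ in total. On the remainders of the objectives, the near terms cost $\lesssim m^{2-2D}$.

For the far terms, merge the parts with equal $J_1$, and likewise those with equal $J_2$. Together with the remainder of the objectives, this gives $\lesssim1$ rectangles. On each of them we must bound a sum over a fixed set of far characters.

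For a retained $z$, Lemma 5.2 shows that the kernel of $\chi\mapsto zA_\chi \bmod Y$, taken on $C_a$, contains only near vectors. So this map is $\lesssim1$-to-one. A fixed frequency $\xi$ can come from a far $\chi$ only if $\xi$ has rank at most $hD$ and $\operatorname{im}z$ meets the preimage of $\operatorname{im}\xi$ in dimension at least $D-1$. By (10), this has probability $\lesssim m^{1-D}$. Cauchy–Schwarz over the objectives, orthogonality in $e^0$, and Parseval on $Q$ bound the sum by
$$\lesssim\mu(Q)\big(\mu(O)\varrho\,m^{1-D}\big)^{1/2}\le\mu(P)m^{1-D}\big(\mu(O)/\mu(X)\big)^{1/2}.$$
The total over all pieces is
$$\lesssim m^{1-D}\mu(X\times O)^{1/2}\le m^{-1}\mu(X\times O)+m^{3-2D}.$$

**Step 2: partitioning $X_0\times O$.** The *$\Theta$-part* of an objective consists of $z(\theta\otimes\cdot)$, $\theta\cdot\tau$ and $\theta\cdot e^0$ for $\theta\in\Theta$. Partition $O$ afresh until measure at most $m^{-2D}$ remains. This remainder costs at most $m^{-2D}$.

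At each stage choose $\Theta$ of largest dimension, and a value of the $\Theta$-part, such that conditioning on this value multiplies the measure of the remaining set by at least $m^{\delta\dim\Theta}$. Let $B$ be the set of all objectives with this value. Remove the remaining objectives in $B$, and call their set $O'$.

Then $\dim\Theta\le h_0$, and the density $\psi$ of $O'$ in $B$ is at most $m^{2D}$. Write $H=\Theta\oplus H'$. By maximality, for every $\Theta'\subseteq H'$, the conditional expectation of $\psi$ given the $\Theta'$-part is at most $m^{\delta\dim\Theta'}$.

Fix $O'$ and put $Y=z(\Theta\otimes\mathbb F^D)$. For uniform $o\in B$, the map $z$ induces a uniform injection $H'\otimes\mathbb F^D\to\mathbb F^d/Y$. Call the $(Y,\mathcal C)$-flats *sections*. By (5), $\Theta e(x,o)$ is constant on the product of a section with $B$.

Within each section, partition $X_0$ until density at most $m^{-4D}$ remains. At each stage choose $C_0$ of largest codimension $t$ such that some $(Y,C_0)$-flat contains a fraction at least $m^{-\kappa t}$ of the remaining set. Remove that intersection $P$.

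Since $M\ge m^{3/4}$, we have $t\le8D$. The density $\varphi$ of $P$ in its flat is at most $m^{4D}\le M^{8D}$. By maximality, the uniform distribution on $P$, translated to $\operatorname{Hom}(\mathbb F^d/Y,C_0)$, satisfies the hypotheses of Lemma 5.1.

By (9), the $\mu_e$-measure of the final remainders times $B$ is at most $m^{-4D}\mu(B)\le m^{-2D}\mu(O')$. They therefore cost at most $m^{-2D}$ in total.

**Step 3: one product $P\times O'$.** Put $\mathcal A=\{a\in\mathbb F^I:C_0\subseteq C_a\}$. Then $A_\chi$ vanishes on $C_0$ exactly when all rows of $\chi$ lie in $\mathcal A$. We have $\dim C_0^\perp\le9D$, and the first coordinate of each $v_i$ is nonzero. It follows that $\dim\mathcal A\le9D$. It also follows that $A_\chi$ has rank at least $j-9D$ on $C_0$ whenever the entries $\chi_i$ span a space of dimension $j$. We claim that
$$\Big|\sum_{\chi\in(H')^I\setminus H'\otimes\mathcal A}\mathbb E_{P\times O'}K_\chi\Big|\lesssim m^{-\delta}. \tag{11}$$

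First consider the characters with $j>16D$. For each $z$, the map from characters to frequencies is $\lesssim1$-to-one. By (10), a fixed frequency is attained by one of these characters with probability $\lesssim m^{-7D}$. Cauchy–Schwarz over $B$, orthogonality and Parseval bound their sum by
$$\lesssim\big(\mathbb E\psi^2\cdot m^{-7D}\cdot\mathbb E\varphi^2\big)^{1/2}\le m^{-D/2}.$$

For $j\le16D$, apply Möbius inversion in the lattice of subspaces of $H'$. Its coefficients have absolute sum $\lesssim1$. It is thus enough to bound the sum over $(\Theta')^I\setminus\Theta'\otimes\mathcal A$ for each $\Theta'\subseteq H'$ of dimension at most $16D$. This sum equals
$$\mathbb E_{o\in B}\Big[\psi(o)\,\mathbb E_y(\varphi(y)-1)\sum_{\chi\in(\Theta')^I}K_\chi\Big],$$
where $y$ is uniform on the flat.

The inner sum is nonnegative and has mean 1 over $e^0$. It depends on $o$ only through the $\Theta'$-part, and on $y$ only through its restriction to $z(\Theta'\otimes\mathbb F^D)$. Modulo $Y$, this space is spanned by at most $16D^2$ uniform vectors conditioned to be linearly independent, an event of probability at least $1/2$. Lemma 5.1 bounds the expression by $\lesssim m^{16D\delta-\kappa/50}=m^{-\kappa/100}$. This proves (11).

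By (9), the errors from (11) add up to $\lesssim m^{-\delta}\sum_\Theta\mu_e^\Theta(X\times O)$.

**Step 4: the characters in $H'\otimes\mathcal A$.** Call $P$ *late* if it was removed when the remaining density in its section was below $\mu(X)m^{-1/4}$. Late pieces fill at most this fraction of each section. By (9) and (11), $\mu_e(P\times O')\lesssim\mu_e^\Theta(P\times O')$. So all late pieces together cost $\lesssim m^{-1/4}\mu(X\times O)$.

For any other piece, $\mathcal A$ contains no broad vector $a$. Otherwise $X_0$ would have density at least
$$\mu(X)m^{-1/4}m^{-8D\kappa}M^D\ge\mu(X)m^{D-1}$$
in the $(Y,C_a)$-flat containing $P$, contrary to the definition of $X_0$.

Let $\mathcal A_0$ be the span of the vectors $a\in\mathcal A$ with $|\partial a|\le k$. Each such vector is constant outside at most $3\Delta$ nodes. Hence all members of $\mathcal A_0$ are constant outside one set $J$ with $|J|\le27D\Delta\le s$. The terms of (9) with $\chi\in H'\otimes\mathcal A_0$ therefore form a nonnegative function of type I.

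Every remaining character has a row in $\mathcal A\setminus\mathcal A_0$, and so $|\partial\chi|>k$. We bound these terms together, for fixed $O'$ and $e$. Let $X_e$ be the set of all solutions with $\Theta e(x,o)=\Theta e$ for $o\in B$. The states $\sigma$ are uniform on $X_e$, since for each $\sigma$ a uniform $y$ makes $e(x,o)$ uniform.

Let $u_\chi(x)$ indicate that $x$ lies in a piece that is not late and for which $\chi$ is a remaining character. Then $\sum_\chi u_\chi(x)\lesssim1$. The terms in question sum to
$$\mu(O')\,\mathbb E_{o\in B}\Big[\psi(o)\sum_\chi\mathbb E_{x\in X_e}u_\chi(x)K_\chi\Big].$$
The state term in $\chi\cdot e(x,o)$ is $\sum_{ij}(\chi_i-\chi_j)\cdot\tau_{ij}(\sigma_{ij})$, summed over edges. In $|\mathbb E_xu_\chi K_\chi|^2$, averaging over $\tau$ cancels all pairs of solutions whose states differ somewhere on $\partial\chi$. The average is thus at most $q^{-k}\,\mathbb E_xu_\chi$. Cauchy–Schwarz and orthogonality bound the last display by
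$$\lesssim\mu(O')\,(m^{2D}q^{-k})^{1/2}\le\mu(O')\,m^{-2D}.$$

Let $F$ be the sum of the type II functions from Step 1 and the type I functions from Step 4. Adding the errors proves the proposition. ∎

## 6 The lower bound

We can now prove the main result.

**Theorem 6.1** *For every $\varepsilon>0$ there are a constant $L$ and KSPP instances with arbitrarily large capacity $b$ such that the load is at most $L$, each subtree has at most $L$ nodes, $N\le b^\varepsilon$, and*
$$\operatorname{xc}(\mathrm{co(KSP)})\ge b^{2-\varepsilon}.$$

*Proof.* Choose $D\ge\max\{3,6/\varepsilon\}$ and take the instance of Lemma 3.2. Let $R=\operatorname{xc}(\mathrm{co(KSP)})+1$. Passing to a face does not increase extension complexity. By Yannakakis' factorization theorem [22], the nonnegative matrix $\operatorname{sl}(e(x,o))$ is a sum of at most $R$ nonnegative matrices of rank one.

Each summand has entries at most $2rn$. Writing both of its factors as combinations of indicators of level sets, we obtain
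$$\operatorname{sl}(e(x,o))=\sum_j\alpha_j1_{X_j\times O_j}(x,o),\qquad\alpha_j\ge0,\quad\sum_j\alpha_j\le2rnR.$$
Taking conditional expectations gives
$$\operatorname{sl}(e)=\sum_j\alpha_j\mu_e(X_j\times O_j),\qquad \sum_j\alpha_j\mu_e^\Theta(X_j\times O_j)\le2rn.$$
There are $\lesssim1$ subspaces $\Theta$. By Proposition 5.3, some $F\in\mathcal K$ therefore satisfies
$$\max_{e\in\Omega}|\operatorname{sl}(e)-F(e)|\lesssim m^{-\delta}+Rm^{3-2D}.$$
Integrating against the measure of Proposition 4.2 yields
$$1\le\ell^C\big(m^{-\delta}+Rm^{3-2D}\big),$$
with $C$ depending only on $D$.

Fix $d\ge2hD^2$ so that $\delta d\ge C+1$. This fixes $q$ and $L$. Then $\ell^C\le m^\delta/2$, and so $R\ge m^{2D-3-\delta}\ge m^{2D-4}+1$. Since $m^D\le b\le m^{D+1}$ and $N\le m^2$,
$$\operatorname{xc}(\mathrm{co(KSP)})\ge b^{2-6/(D+1)}\ge b^{2-\varepsilon},\qquad N\le b^{2/D}\le b^\varepsilon .$$
Letting $p\to\infty$ completes the proof. ∎

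**Corollary 6.2** *There is no function $F$ and there are no constants $C$ and $\varepsilon>0$ such that every knapsack problem with $N$ items, capacity $b$ and a conflict graph of treewidth $t$ has a linear extended formulation of size $F(t)N^Cb^{2-\varepsilon}$. This remains true for chordal conflict graphs.*

*Proof.* We may assume $C\ge0$. Apply Theorem 6.1 with $\varepsilon/(C+2)$ in place of $\varepsilon$, and take the intersection graphs of the subtrees. Their treewidth is bounded, so the proposed size contradicts the lower bound for large $b$. ∎

Together with Proposition 2.1, this shows that 2 is the least possible exponent of the capacity when the exponent of $N$ must be independent of the treewidth. The result concerns linear formulations, including those derived from dynamic programs by [18], and does not bound the running time of general algorithms. Our constant $L$ is very large. The optimal dependence of $L$ on $\varepsilon$, and the case where the conflict graph is itself a tree, remain open.
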